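# THE δ-ALGORITHMIC SCHEME IN SMOOTH, STRICTLY CONVEX SPACES AND ITS CRITICAL RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The δ-algorithmic scheme for variational inequalities projects onto a hyperplane that separates the feasible set $C$ from the ball of radius $\delta\operatorname{dist}(x,C)$ around the iterate $x$. For Euclidean balls every $\delta\in(0,1]$ works. We ask what happens when balls and nearest points are taken in a reflexive, smooth and strictly convex Banach space $X$. The critical value of $\delta$ for asymptotic feasibility is zero if $\dim X\le2$. Otherwise it lies between $s(X)/500$ and $2s(X)$, where $s(X)$ is the skewness of the norm. We determine it exactly for infinite-dimensional $L_p$ spaces, $1<p<\infty$; for $p=4$ it is $0.8997\ldots$. For finite-dimensional $X$, the scheme solves every problem with a compact feasible set and an everywhere defined paramonotone, maximal monotone operator if and only if $X$ is Euclidean or a plane.

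**Key words:** *variational inequality, separating hyperplanes, metric projection, paramonotone mapping, skewness, characterization of Hilbert space*

**Mathematics Subject Classification:** *47J20, 47J25, 46B20, 46C15, 90C25*

## 1 Introduction

The subject of this paper is the Variational Inequality Problem (VIP) in a real Banach space $X$. **Throughout, $X$ is reflexive, smooth and strictly convex.** Given a nonempty, closed and convex set $C\subseteq X$ and a point-to-set operator $T:X\to\mathcal P(X^*)$, one seeks $x^*\in C$ and $u^*\in T(x^*)$ with

$$\langle u^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

The set of such points $x^*$ is written $\mathrm{SOL}(T,C)$.

For Euclidean $X$, Gibali [11] solves (1.1) by the δ-algorithmic scheme. Instead of projecting onto $C$, the user projects onto any half-space that contains $C$ and keeps the iterate $x$ at distance at least $\delta\operatorname{dist}(x,C)$. The ball that is cut off in this way may be as small as one likes.

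Balls, separation and nearest points make sense for every norm. It is therefore natural to ask: *if the ball is not round, how large must it be?* Let $\delta_*(X)$ be the infimum of those $\delta$ for which the scheme always drives the distance to $C$ to zero. We prove three results.

1. If $\dim X\le2$, then $\delta_*(X)=0$. If $\dim X\ge3$, then
$$s(X)/500\le\delta_*(X)\le2s(X),$$
where the skewness $s(X)$ vanishes only for Hilbert spaces (Theorem 5.5). Three half-spaces suffice for the lower bound. From suitable starting points, cyclic projections onto them diverge exponentially, and no ordering, relaxation or averaging of these projections approaches their intersection (Theorem 5.4).

2. Let $\dim X<\infty$ and fix any $\delta\in(0,1]$. The iterates approach $\mathrm{SOL}(T,C)$ for all compact $C$ and all everywhere defined paramonotone, maximal monotone $T$ exactly when $X$ is Euclidean or two-dimensional (Theorem 5.7).

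3. For infinite-dimensional $L_p$, $1<p<\infty$, the critical radius is given by a scalar minimax formula, and it is the limit of $\delta_*(\ell_p^n)$ (Theorem 5.9). The formula shows that the constant $2$ above is best possible.

Section 2 places these results in the literature and Section 3 collects the tools. The scheme is stated in Section 4 and studied in Section 5. Section 6 contains concluding remarks.

## 2 Relation with Previous Work

Aharoni, Berman and Censor [1] introduced the separation of a ball from a convex set as a principle for feasibility algorithms. Censor and Gibali [8] carried it over to the VIP, thereby generalizing the method of Fukushima [10]. Gibali [11], building on Bello Cruz and Iusem [4], treated point-to-set paramonotone operators. His analysis rests on the Euclidean estimate

$$\operatorname{dist}(P_H(x),C)\le\mu\operatorname{dist}(x,C),\qquad\mu<1,\tag{2.1}$$

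for the chosen half-space $H$ [11, Lemma 5.1]. The extensions to fixed point sets in [7, 12], and the related remote projections of Borodin and Kopecká [5], also use an inner product.

In other norms, metric projections are known to behave less well. In dimension at least three, their nonexpansiveness characterizes Hilbert space (Phelps [18]). So does the convergence of alternating projections onto two subspaces to the *nearest* point of the intersection (Stiles [19]). Banach space algorithms therefore often use generalized projections; see Alber [2]. These characterizations concern a method of proof or the identity of a limit. They do not decide whether the iterates approach $C$, or how deep the cuts must be. To our knowledge, the critical radius has not been studied.

We borrow three ideas from the geometry of normed spaces. Skewness is due to Fitzpatrick and Reznick [9]. The auxiliary norm that we use in the plane, and its compatibility with metric projections, are classical; see Karlovitz [16] and Martini and Swanepoel [17]. Finally, Lemma 5.3 is a quantitative form of the Blaschke–Kakutani characterization of ellipsoids [15, 3], whose stability was studied by Gruber [13]. We need a linear estimate for the duality mapping, and we prove it directly. Its first step follows the classical comparison of parallel sections.

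## 3 Preliminaries

The duality mapping $J:X\to X^*$ is determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. It is an odd, homogeneous bijection and is the Gâteaux derivative of $\frac12\|\cdot\|^2$. In finite dimension it is a homeomorphism. The dual $X^*$ is also smooth and strictly convex, with duality mapping $J^{-1}$. We write

$$[x,y]:=\langle Jx,y\rangle .$$

This expression is linear in $y$, and $|[x,y]|\le\|x\|\|y\|$.

For $f\in X^*$ with $\|f\|=1$, the metric projection onto $H=\{z\mid f(z)\le\alpha\}$ is

$$P_H(x)=x-\max\{0,f(x)-\alpha\}\,J^{-1}f.\tag{3.1}$$

In particular, $P_H$ is $2$-Lipschitz.

**Definition 3.1** ([9]). The *skewness* of $X$ is
$$s(X):=\sup\{[x,y]-[y,x]\mid\|x\|=\|y\|=1\}\in[0,2].$$

By homogeneity, $|[x,y]-[y,x]|\le s(X)\|x\|\|y\|$. The first two parts of the next lemma are from [9].

**Lemma 3.2.** *(i) $s(X)=0$ if and only if $X$ is a Hilbert space.*

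*(ii) $s(X^*)=s(X)$.*

*(iii) Let $\pi:X\to Z=X/N$ be a finite-dimensional quotient, and identify $Z^*$ with $N^\perp$. Then $Z$ is smooth and strictly convex, and $\pi J^{-1}f=J_Z^{-1}f$ for $f\in Z^*$.*

*(iv) If $\dim X\ge3$, then $s(X)$ is the supremum of $s(Z)$ over the three-dimensional quotients $Z$.*

*Proof.* (i) If $[\cdot,\cdot]$ is symmetric, it is an inner product inducing the norm. The converse is clear.

(ii) The bracket of $X^*$ satisfies $[Jx,Jy]=[y,x]$.

(iii) The subspace $Z^*\subseteq X^*$ is smooth and strictly convex, hence so is $Z$. If $\|f\|=1$, then $\pi J^{-1}f$ has norm at most $1$, and $f$ takes the value $1$ on it.

(iv) The number $s(X^*)$ is the supremum of the skewness of the three-dimensional subspaces of $X^*$. These are the spaces $Z^*$, so (ii) applies. □

**Lemma 3.3.** *Let $X$ be two-dimensional, or finite-dimensional and Euclidean. There is a norm $\|\cdot\|_a$ on $X$ such that*

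$$\|z-tv\|_a<\|z\|_a\quad\text{whenever }\|v\|=1\text{ and }0<t\le[v,z].\tag{3.2}$$

*Proof.* In the Euclidean case take the given norm. In the plane, fix a determinant and let $\|z\|_a$ be the norm of the functional $\det(z,\cdot)$. This is the antinorm [17]. It is strictly convex, since $X^*$ is.

Write $z=y+[v,z]v$, so that $[v,y]=0$. Then $\det(y,\cdot)$ is a multiple of $Jv$. Hence, for all real $r$,
$$\|y\|_a=|\det(y,v)|=|\det(y+rv,v)|\le\|y+rv\|_a .$$
By strict convexity, $0$ is the only minimizer of the convex function $r\mapsto\|y+rv\|_a$. This function is therefore strictly increasing for $r\ge0$, which gives (3.2). □

Recall that a monotone operator $T$ is *paramonotone* if $u\in T(x)$, $v\in T(y)$ and $\langle u-v,x-y\rangle=0$ imply $u\in T(y)$ and $v\in T(x)$.

**Lemma 3.4.** *Let $\dim X<\infty$ and let $T$ be paramonotone and maximal monotone, with domain $X$.*

*(i) $T$ has a closed graph and is bounded on bounded sets, and $\mathrm{SOL}(T,C)$ is closed.*

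*(ii) If $x\in C\setminus\mathrm{SOL}(T,C)$, $u\in T(x)$ and $x^*\in\mathrm{SOL}(T,C)$, then $\langle u,x-x^*\rangle>0$.*

*Proof.* The first two assertions of (i) are standard [6, Chapter 4], and they imply the third. For (ii), take $u^*$ as in (1.1). Then $\langle u,x-x^*\rangle\ge\langle u^*,x-x^*\rangle\ge0$. If the first term vanishes, so does the second, and paramonotonicity gives $u^*\in T(x)$. The pair $(x,u^*)$ then satisfies (1.1), a contradiction. □

**Lemma 3.5** ([10, Lemma 2]). *If $\xi_k,\nu_k\ge0$, $\nu_k\to0$ and $\xi_{k+1}\le\mu\xi_k+\nu_k$ with $\mu\in[0,1)$, then $\xi_k\to0$.*

## 4 The δ-Algorithmic Scheme

**Definition 4.1.** Let $\delta\in(0,1]$. A *δ-cut at $x$* is a set $H\supseteq C$, either a closed half-space or all of $X$, such that $\operatorname{dist}(x,H)\ge\delta\operatorname{dist}(x,C)$.

For $x\notin C$ this is the separation requirement of [11], and (3.1) gives

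$$P_H(x)=x-tv,\qquad\|v\|=1,\qquad\delta\operatorname{dist}(x,C)\le t\le[v,x-c]\quad\text{for all }c\in C.\tag{4.1}$$

The step sizes are positive numbers with

$$\beta_k\to0,\qquad\sum_{k=0}^\infty\beta_k=\infty.\tag{4.2}$$

---

**Algorithm 1**

**Initialization:** Fix $\delta\in(0,1]$, steps satisfying (4.2), and $x^0\in X$.

**Iterative step:** Given $x^k$,

**(1)** pick $u^k\in T(x^k)$ and put $w^k=J^{-1}u^k/\max\{1,\|u^k\|\}$;

**(2)** pick a δ-cut $H_k$ at $x^k$ and put
$$x^{k+1}=P_{H_k}(x^k-\beta_kw^k).\tag{4.3}$$

---

The direction $J^{-1}u$ is the one that matches the metric projection: for $\beta>0$, a pair $(x,u)$ satisfies the inequality (1.1) with $x\in C$ exactly when $x=P_C(x-\beta J^{-1}u)$; see [2].

For Euclidean $X$, (4.3) is the step of [11, Algorithm 3], except at feasible iterates. There we allow any cut and always perform the operator step, whereas the rule printed in [11] leaves interior iterates unchanged. In our counterexamples every iterate is either infeasible or lies on the chosen hyperplane, so this difference plays no role in them.

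**Definition 4.2.** A number $\delta\in(0,1]$ is *admissible* if $\operatorname{dist}(x^k,C)\to0$ in every run of Algorithm 1, for every $C$ and every $T$ with nonempty values. The *critical radius* $\delta_*(X)$ is the infimum of the admissible numbers.

If $\delta$ is admissible, so is every larger number in $(0,1]$. When we discuss convergence to solutions, we assume the following.

**Condition 4.3.** $X$ is finite-dimensional, $C$ is compact, $T$ is paramonotone and maximal monotone with domain $X$, and $\mathrm{SOL}(T,C)\ne\emptyset$.

## 5 Convergence

We study feasibility first, then optimality, and finally the $L_p$ spaces.

### 5.1 The critical radius

**Lemma 5.1.** *Let $D(x)$ denote the distance from $x$ to $C$ in a fixed equivalent norm. Suppose that for some $\mu<1$ we have $D(P_H(x))\le\mu D(x)$ for all $C$, all $x$ and all δ-cuts $H$ at $x$. Then $\delta$ is admissible.*

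*Proof.* Since $\|x^{k+1}-P_{H_k}(x^k)\|\le2\beta_k$, there is a constant $M$ with $D(x^{k+1})\le\mu D(x^k)+M\beta_k$. Apply Lemma 3.5. □

For a $1$-cut, uniqueness of nearest points gives $P_H(x)=P_C(x)$. Thus $1$ is always admissible. The next lemma extends (2.1).

**Lemma 5.2.** *Let $s=s(X)$ and $2s<\delta\le1$. Every δ-cut $H$ at $x$ satisfies*
$$\operatorname{dist}(P_H(x),C)\le\sqrt{1-\delta(\delta-2s)}\,\operatorname{dist}(x,C).$$

*Proof.* We may assume that $x\notin C$ and, after translating and scaling, that $P_C(x)=0$ and $\|x\|=1$. By (4.1), $\delta\le t\le[v,x]\le1$. Put $\varphi(r)=\|x-rv\|$. Then
$$\tfrac12(\varphi^2)'(r)=-[x-rv,v]\le-[v,x-rv]+s\varphi(r)\le r-t+s\varphi(r).$$
Convexity gives $\int_0^t\varphi\le t(1+\varphi(t))/2$. Integrating, we obtain
$$\varphi(t)^2-1+t^2-st(1+\varphi(t))\le0.\tag{5.1}$$
As a function of $\varphi(t)$, the left side is increasing on $[1,\infty)$, and its value at $1$ is $t(t-2s)>0$. Hence $\varphi(t)<1$. Now (5.1) yields $\varphi(t)^2\le1-t(t-2s)\le1-\delta(\delta-2s)$. □

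For the lower bound, consider a three-dimensional, smooth and strictly convex space $Z$, and put

$$\kappa(Z):=\sup_E\ \min_{\|z\|=1}\ \max_{e\in E,\ \|e\|=1}[e,z],\tag{5.2}$$

where $E$ ranges over the two-dimensional subspaces. This number measures how far $J$ is from mapping planes into planes.

**Lemma 5.3.** *$s(Z)\le500\,\kappa(Z)$.*

*Proof.* Fix $\kappa>\kappa(Z)$. We show that $s(Z)\le500\kappa$. Since $s(Z)\le2$, we may assume that $\kappa\le1/250$. Put $\tau=33\kappa\le0.132$. For a unit vector $x$, define the linear involution
$$R_xz=2[x,z]x-z .$$

*Step 1: $\|R_x\|\le e^\tau$.* Let $F=\ker Jx$. Take unit vectors $y,y'\in F$ with $[y,y']=0$, and let $E=\operatorname{span}\{x,y\}$. By (5.2) and the oddness of $J$, there is a unit vector $z$ with $|[e,z]|\le\kappa\|e\|$ for all $e\in E$.

The vectors $x,y,y'$ form a basis, so we can write $z=z_1x+z_2y+z_3y'$. Taking $e=x$ gives $|z_1|\le\kappa$. Taking $e=y$ then gives $|z_2|\le2\kappa$. Thus $\|z-z_3y'\|\le3\kappa$ and $|z_3|\ge1-3\kappa$. It follows that

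$$|[e,y']|\le\kappa_1\|e\|\quad\text{for all }e\in E,\qquad\kappa_1:=\frac{4\kappa}{1-3\kappa}.\tag{5.3}$$

Parametrize the unit circle of $F$, a $C^1$ curve, by arc length in the given norm, as $y(\sigma)$. Its derivative is a unit vector of $F$ with $[y(\sigma),y'(\sigma)]=0$. By (5.3), for real $a$ and $b\neq0$,
$$\left|\frac{d}{d\sigma}\|ax+by(\sigma)\|\right|\le\kappa_1|b|.$$
By Gołąb's theorem, the unit circle of a normed plane has length at most $8$ [20, Chapter 4]. Moving along it from $y$ to $-y$, we get
$$\|ax-by\|\le\|ax+by\|+4\kappa_1|b|.$$
Moreover, $|a|=|[x,ax+by]|\le\|ax+by\|$, so $|b|\le2\|ax+by\|$. Every vector has the form $ax+by$ with a unit $y\in F$, and $R_x$ maps it to $ax-by$. Therefore $\|R_x\|\le1+8\kappa_1\le1+\tau\le e^\tau$.

*Step 2: exchanging two directions.* Let $u,w$ be linearly independent unit vectors, and fix a determinant on their span. For unit $x$ in this span, the continuous function $\det(R_xu,w)$ equals $\det(u,w)$ at $x=u$ and $-\det(u,w)$ at $x=w$. So it vanishes at some $x$. For $R=R_x$ we then have
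$$Ru=\lambda w,\qquad Rw=\lambda^{-1}u,\qquad e^{-\tau}\le|\lambda|\le e^\tau .$$

*Step 3: a shear.* Let $S=R_uRR_wR$. Direct substitution gives
$$Sz=z+2\psi(z)u,\qquad\psi(z):=\lambda^{-1}[w,Rz]-[u,z].$$
Since $\psi(u)=0$, we have $S^mw=w+2m\psi(w)u$. By Step 1, $\|S^m\|\le e^{4m\tau}$, and hence $2m|\psi(w)|\le1+e^{4m\tau}$. The choice $m=\lceil1/(4\tau)\rceil$ gives
$$|\psi(w)|\le2\tau(1+e^{1+4\tau})\le12\tau .$$
Finally, $\psi(w)=\lambda^{-2}[w,u]-[u,w]$. Therefore
$$|[w,u]-[u,w]|\le12\tau+e^{2\tau}-1\le15\tau\le500\kappa .$$
For dependent unit vectors the left side is zero. □

We now turn this geometric defect into a system of three inequalities on which projections move in the wrong direction.

**Theorem 5.4.** *Let $\dim X\ge3$ and $0<\delta<s(X)/500$. There exist closed half-spaces $G_1,G_2,G_3$ whose intersection $C$ has nonempty interior, a unit functional $\ell$, and $q>1$, such that the following hold whenever $\ell(x^0)>0$.*

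*(i) At every $x\notin C$, a farthest $G_i$ is a δ-cut. Projecting onto a farthest $G_i$ at each step gives $\operatorname{dist}(x^k,C)\ge q^k\ell(x^0)$.*

*(ii) Cyclic projections give $\operatorname{dist}(x^{3k},C)\ge q^k\ell(x^0)$.*

*(iii) Every iteration $x^{k+1}=x^k+\sum_{i=1}^3\lambda_{k,i}(P_{G_i}(x^k)-x^k)$ with $\lambda_{k,i}\ge0$ satisfies $\operatorname{dist}(x^k,C)\ge\ell(x^0)$.*

*Proof.* By Lemmas 3.2(iv) and 5.3, there is a three-dimensional quotient $\pi:X\to Z$ with $\kappa(Z)>\delta$. Choose a unit functional $\ell\in Z^*$ such that the minimum in (5.2) exceeds $\delta$ for $E=\ker\ell$. For $\theta>0$, consider the compact set
$$A_\theta=\{J_Zv\mid v\in Z,\ \|v\|=1,\ \ell(v)\le-\theta\}.$$
As $\theta\to0$, the unit vectors of $E$ are uniformly approximated by the vectors $v$ occurring here. Since $J_Z$ is uniformly continuous on the unit sphere, we can fix $\theta>0$ such that
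$$\max_{f\in A_\theta}f(z)>\delta\quad\text{for all unit }z\in Z.$$
Thus $0$ is an interior point of $K=\operatorname{conv}A_\theta$.

Choose $\rho>0$ with $\rho\ell$ on the boundary of $K$. A supporting plane of $K$ at this point has the form $\{f\mid f(y)=b\}$, where $\|y\|=1$ and $b=\max_{f\in K}f(y)>\delta$. Carathéodory's theorem, applied in this plane, gives $f_1,f_2,f_3\in A_\theta$ with
$$\rho\ell\in\operatorname{conv}\{f_1,f_2,f_3\},\qquad f_1(y)=f_2(y)=f_3(y)=b.$$

Regard $\ell$ and the $f_i$ as unit functionals on $X$. Put $G_i=\{x\mid f_i(x)\le0\}$ and $m(x)=\max_if_i(x)$. By reflexivity, $y=\pi\tilde y$ for some unit vector $\tilde y\in X$. Then $-\tilde y\in\operatorname{int}C$. For $x\notin C$, the point $x-(m(x)/b)\tilde y$ belongs to $C$. Hence $m(x)\ge\delta\operatorname{dist}(x,C)$, so a farthest $G_i$ is a δ-cut.

We have $\rho\ell\le m$. In particular, $\ell\le0$ on $C$, and so
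$$\operatorname{dist}(x,C)\ge\ell(x).\tag{5.4}$$
By Lemma 3.2(iii), $\ell(J^{-1}f_i)\le-\theta$. Together with (3.1), this gives
$$\ell(P_{G_i}(x))\ge\ell(x)+\theta\|P_{G_i}(x)-x\|.\tag{5.5}$$
Part (iii) follows from (5.4) and (5.5).

Now let $\ell(x)>0$. A projection onto a farthest $G_i$ travels the distance $m(x)\ge\rho\ell(x)$. A full cycle starting at $x$ visits that half-space, so its path is at least as long. By (5.5), in both cases $\ell$ is multiplied by at least $q=1+\theta\rho$. This proves (i) and (ii). □

**Theorem 5.5.** *If $\dim X\le2$, then $\delta_*(X)=0$. If $\dim X\ge3$, then*
$$\frac{s(X)}{500}\le\delta_*(X)\le2s(X).\tag{5.6}$$
*In particular, every $\delta\in(0,1]$ is admissible if and only if $\dim X\le2$ or $X$ is a Hilbert space.*

*Proof.* Lemmas 5.1 and 5.2 give the upper bound in every dimension. This also settles $\dim X=1$. The lower bound is Theorem 5.4(i), with $T\equiv\{0\}$.

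Let $\dim X=2$ and $\delta>0$. Let $D$ be the distance to $C$ in the norm of Lemma 3.3, and choose $\alpha>0$ with $\|\cdot\|\ge\alpha\|\cdot\|_a$. By (3.2) and compactness, there is $\mu<1$ such that
$$\|z-tv\|_a\le\mu\quad\text{whenever }\|z\|_a=\|v\|=1\text{ and }\alpha\delta\le t\le[v,z].$$
For $x\notin C$, take $c\in C$ with $\|x-c\|_a=D(x)$. Scaling $x-c$ and using (4.1), we obtain $D(P_H(x))\le\mu D(x)$. Lemma 5.1 completes the proof. □

**Remark 5.6.** The mechanism of Theorem 5.4 is visible in $\ell_4^3$. Consider the inequality $27x_1-8x_2-8x_3\le0$ and its two cyclic permutations. Their sum shows that $x_1+x_2+x_3\le0$ on $C$. Each metric projection, however, adds a nonnegative multiple of a permutation of $(-3,2,2)$, so it never decreases $x_1+x_2+x_3$.

Two intersecting half-spaces never behave in this way. By Lemma 3.2(iii), alternating projections onto them descend to a quotient of dimension at most two. After the first step they use δ-cuts for some $\delta>0$, because the distance to a nonempty polyhedron is at most a constant times the largest violation [14]. Theorem 5.5 then gives asymptotic feasibility.

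### 5.2 Convergence to solutions

Sufficiently deep cuts restore feasibility. The next theorem shows that they do not restore optimality.

**Theorem 5.7.** *Let $\dim X<\infty$. Fix $\delta\in(0,1]$ and steps satisfying (4.2).*

*(i) If $X$ is Euclidean or $\dim X=2$, then under Condition 4.3 every run of Algorithm 1 satisfies $\operatorname{dist}(x^k,\mathrm{SOL}(T,C))\to0$.*

*(ii) Otherwise, there are a set $C$ and a constant operator $T$ satisfying Condition 4.3, and a run that starts in $C$, uses only $1$-cuts, and converges to a point outside $\mathrm{SOL}(T,C)$.*

*Proof.* (i) By Theorem 5.5, $\operatorname{dist}(x^k,C)\to0$. Hence $\{x^k\}$ is bounded, and by Lemma 3.4 so is $\{u^k\}$. Let $c^k$ be a solution nearest to $x^k$ in the norm of Lemma 3.3. Put $z^k=x^k-c^k$ and $V_k=\|z^k\|_a$.

By (3.1) and (3.2), the projection $P_{H_k}$ does not increase the $\|\cdot\|_a$-distance to $c^k$. Therefore, for a constant $M$,
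$$V_{k+1}\le\|z^k-\beta_kw^k\|_a\le V_k+M\beta_k.\tag{5.7}$$
We claim that for each $\varepsilon>0$ there is $\gamma>0$ such that, for all large $k$,
$$V_k\ge\varepsilon\ \Longrightarrow\ V_{k+1}\le V_k-\gamma\beta_k.\tag{5.8}$$

Suppose not. Then along a subsequence $V_k\ge\varepsilon$ and $\liminf(V_{k+1}-V_k)/\beta_k\ge0$. We may assume that $x^k,u^k,z^k,w^k$ converge along it to $x,u,z,w$. Then $x\in C\setminus\mathrm{SOL}(T,C)$, $u\in T(x)$, and $x-z$ is a solution. Lemma 3.4(ii) gives $[w,z]>0$. By (3.2), there is $r>0$ with $\|z-rw\|_a<\|z\|_a$. Once $\beta_k\le r$, convexity and (5.7) give
$$\frac{V_{k+1}-V_k}{\beta_k}\le\frac{\|z^k-rw^k\|_a-\|z^k\|_a}{r}.$$
The right side has a negative limit. This contradiction proves (5.8).

Since $\sum\beta_k=\infty$, (5.8) implies that $V_k<\varepsilon$ infinitely often. Then (5.7), (5.8) and $\beta_k\to0$ give $\limsup V_k\le\varepsilon$.

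(ii) Here $\dim X\ge3$ and $s(X)>0$, so some three-dimensional subspace $Y$ has $s(Y)>0$. By Lemma 5.3, $\kappa(Y)>0$. Hence there is a plane $E\subset Y$ for which $J(E)$ is not contained in a two-dimensional subspace of $X^*$.

Cover the unit circle of $E$ by finitely many short closed arcs, with consecutive arcs overlapping in a subarc, such that $[v,v']>0$ for any two points of the same arc. The mapping $J$ takes independent pairs to independent pairs. If the image of each arc spanned a plane, the overlaps would force all these planes to coincide. So for some arc, with endpoints $a$ and $b$, the relatively open set of its points $v$ with $Jv\notin\operatorname{span}\{Ja,Jb\}$ is nonempty.

Let $v_1,v_2$ be the endpoints of a component of this set. Put $f_i=Jv_i$ and $g_{ij}=f_i(v_j)$. Then $f_1,f_2$ span the same plane as $Ja,Jb$. By the choice of the arcs and strict convexity, $0<g_{12},g_{21}<1$. Let $w$ be the unit vector in the direction of $(1-g_{12})v_1+(1-g_{21})v_2$. It lies strictly between $v_1$ and $v_2$, and
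$$f_1(w)=f_2(w)=:c>0,\qquad Jw\notin\operatorname{span}\{f_1,f_2\}.\tag{5.9}$$

Take $T\equiv\{-Jw\}$ and $x^0=0$. Write
$$m_k=\max\{f_1(x^k),f_2(x^k)\},\qquad\Delta_k=|f_1(x^k)-f_2(x^k)|.$$
At step $k$, choose $i$ with $f_i(x^k)=m_k$, let $j$ be the other index, and use $H_k=\{x\mid f_i(x)\le0\}$. If $m_k\ge0$, then with $t_k=m_k+c\beta_k$ we get
$$x^{k+1}=x^k+\beta_kw-t_kv_i,\qquad f_i(x^{k+1})=0,\qquad f_j(x^{k+1})=(1-g_{ji})t_k-\Delta_k .$$
By induction, one of $f_1(x^k),f_2(x^k)$ is always zero, so $m_k\ge0$ for all $k$. With $g=\min\{g_{12},g_{21}\}$ and $\tau_k=(1-g_{ji})t_k$, we obtain
$$m_{k+1}\le(1-g)(m_k+c\beta_k),\qquad\Delta_{k+1}=|\Delta_k-\tau_k|.$$

Lemma 3.5 gives $m_k\to0$. Thus $\tau_k\to0$, while $\sum\tau_k=\infty$. Consequently $\Delta_k\le\tau_k$ infinitely often, and $\Delta_{k+1}\le\max\{\Delta_k,\tau_k\}$ then gives $\Delta_k\to0$. All iterates lie in $E$, and $(f_1,f_2)$ is injective on $E$ because $g_{12}g_{21}<1$. Hence $x^k\to0$.

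Now choose $R>2\sup_k\|x^k\|$ and define
$$C=\{x\mid f_1(x)\le0,\ f_2(x)\le0,\ \|x\|\le R\}.$$
If $m_k=0$, then $x^k\in C$ and $H_k$ supports $C$ at $x^k$. If $m_k>0$, then $f_j(x^k)=0$, and $P_{H_k}(x^k)=x^k-m_kv_i$ belongs to $C$. In both cases $H_k$ is a $1$-cut.

Solutions exist, since a linear functional attains its minimum on $C$. If $0$ were one of them, $Jw$ would vanish on $\ker f_1\cap\ker f_2$, contrary to (5.9). □

**Remark 5.8.** The Euclidean case of (i) is essentially the result of [11], with compactness of $C$ in place of the coercivity assumption [11, Condition 4.2]. That assumption does not exclude the example in (ii). One may replace $T$ by the subdifferential of the coercive function $\max\{-[w,x],\,2\|x\|-4R\}$, which agrees with $T$ for $\|x\|\le R$.

### 5.3 Special cases: the $L_p$ spaces

Let $1<p<\infty$ and write $t^{\langle r\rangle}=|t|^r\operatorname{sgn}t$. Put
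$$A(t)=|1-t|^p-1,\qquad B(t)=t^{\langle p-1\rangle}(1-t),$$
and define $\delta_p\ge0$ by

$$\delta_p^{\,p}=\inf_{a,b\ge0}\ \sup_{t\in\mathbb R}\ \{|t|^p+aA(t)+bB(t)\}.\tag{5.10}$$

The right side is nonnegative, as $t=0$ shows. The choice $(a,b)=(0,p)$ and Young's inequality give $\delta_p\le1$. The choice $(1,2)$ gives $\delta_2=0$.

**Theorem 5.9.** *Every $L_p$ space $X$ satisfies $\delta_*(X)\le\delta_p$, with equality if $\dim X=\infty$. Moreover, $\delta_*(\ell_p^n)\to\delta_p$ as $n\to\infty$.*

*Proof. Upper bound.* Let $\delta_p<\delta\le1$. Choose $a,b\ge0$ for which the supremum in (5.10) is some $\gamma<\delta^p$. Setting $t=1$ shows that $a>0$. By homogeneity and continuity, all real $\xi,\omega$ satisfy
$$|\omega|^p+a(|\xi-\omega|^p-|\xi|^p)+b\,\omega^{\langle p-1\rangle}(\xi-\omega)\le\gamma|\xi|^p.$$
Normalize so that $P_C(x)=0$ and $\|x\|=1$, and take $t,v$ from (4.1). Integrate the last inequality with $\xi=x$ and $\omega=tv$. The term containing $b$ contributes $bt^{p-1}([v,x]-t)\ge0$. Hence
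$$\operatorname{dist}(P_H(x),C)^p\le\|x-tv\|^p\le1-\frac{\delta^p-\gamma}{a}<1.\tag{5.11}$$
By Lemma 5.1, $\delta$ is admissible.

*Lower bound.* Let $0<\delta<\delta_p$, so that $p\ne2$. We first show that there is a random variable $t$ with finitely many values such that
$$\mathbb E|t|^p>\delta^p,\qquad\mathbb EA(t)>0,\qquad\mathbb EB(t)>0.\tag{5.12}$$
Otherwise, the convex hull of the curve $(|t|^p-\delta^p,A(t),B(t))$ misses the open positive orthant. Separation then gives $c,a,b\ge0$, not all zero, with
$$c(|t|^p-\delta^p)+aA(t)+bB(t)\le0\quad\text{for all real }t.$$
If $c>0$, this contradicts $\delta<\delta_p$. The case $c=0$ is also impossible. Indeed, near zero $A(t)\sim-pt$ and $B(t)\sim t^{\langle p-1\rangle}$ have different orders, so $aA+bB$ changes sign. This proves (5.12).

Put $\Lambda=(\mathbb E|1-t|^p)^{1/p}>1$ and $\lambda=(1-t)/\Lambda$, so that $\mathbb E|\lambda|^p=1$. Call a probability law *cyclic* if it is the law of the ratios $(Sx)_i/x_i$ under the weights $|x_i|^p$. Here $x$ is a unit vector of some $\ell_p^n$ with nonzero coordinates, and $S$ is a signed permutation. Direct sums show that finite mixtures of cyclic laws are cyclic.

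The laws on a fixed finite set with $\mathbb E|\lambda|^p=1$ form a polytope. Each vertex is either a point mass at $\pm1$, which is cyclic, or has two atoms with $|\lambda_1|>1>|\lambda_2|$. In the second case, the constraint determines the weights as continuous functions of the atoms. An arbitrarily small change of $\lambda_2$ achieves $|\lambda_1|^j|\lambda_2|^l=1$ for some positive integers $j,l$. The resulting law is cyclic: arrange $j+l$ positive coordinates on a cycle, with $j$ successive ratios equal to $|\lambda_1|$ and $l$ equal to $|\lambda_2|$, and let $S$ be the shift with suitable signs. The weights are correct because $\|Sx\|=\|x\|$.

The inequalities (5.12) are strict. Keeping $\Lambda$ fixed, we may therefore assume that $t=1-\Lambda\lambda$, where $\lambda$ has a cyclic law given by $x$ and $S$. For $w=x-\Lambda Sx$, (5.12) says that
$$\|w\|>\delta,\qquad[w,x-w]>0.$$
Let $C=\{0\}$, $x^k=(\Lambda S)^kx$, and
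$$H_k=\{z\mid[x^k-x^{k+1},z-x^{k+1}]\le0\}.$$
Since $S$ is an isometry, $0\in H_k$ and $\operatorname{dist}(x^k,H_k)=\Lambda^k\|w\|>\delta\|x^k\|$. Also $P_{H_k}(x^k)=x^{k+1}$. This is a run with $T\equiv\{0\}$ and $\|x^k\|=\Lambda^k\to\infty$.

The same formulas define a run in every $L_p$ space containing $\ell_p^n$ isometrically. This includes $\ell_p^{n'}$ for $n'\ge n$ and all infinite-dimensional $L_p$ spaces. □

**Corollary 5.10.** *(i) Let $r_0=1.1007\ldots$ be the positive root of $2r^3+3r^2-3r-3=0$, and let $h(r)=1+\frac r2-\left(1-\frac r2-\frac{r^2}2\right)^2$. Then*
$$\delta_4=h(r_0)^{-1/4}=0.8997\ldots$$

*(ii) Let $L=\max_{0<\sigma\le1}\frac{2\sigma\ln(1/\sigma)}{1+\sigma^2}=0.6627\ldots$. As $p\to2$,*
$$\delta_p\sim2L|p-2|\sim2s(\ell_p).$$
*Hence the constant $2$ in (5.6) cannot be decreased.*

*Proof.* (i) For $r$ near $r_0$, put
$$\gamma=\frac1{h(r)},\qquad a=\frac{\gamma r}2,\qquad b=4a+\gamma r^2(r+3),\qquad Q(t)=1+rt-\frac{r(r+3)}2t^2.$$
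Comparing the coefficients of $1,t,t^2,t^3$ and the values at $t=1$ verifies that
$$\gamma-t^4-aA(t)-bB(t)=\gamma Q(t)^2.\tag{5.13}$$
Thus $\delta_4^4\le\gamma$.

Now take $r=r_0$. Since $Q(1)<0$, the polynomial $Q$ has one negative root and one root in $(0,1)$. The function $B$ has opposite signs at these roots, so they carry a probability law with $\mathbb EB=0$.

Differentiate (5.13) with respect to $r$. Since $h'(r_0)=0$, we have $\gamma'=0$ and $a'=\gamma/2\ne0$, and we get $a'A+b'B=0$ at both roots. Hence $\mathbb EA=0$, and (5.13) gives $\mathbb Et^4=\gamma$. Every supremum in (5.10) is therefore at least $\gamma$.

(ii) Let $\sigma_p=\max_{0<\sigma\le1}2|\sigma-\sigma^{p-1}|/(1+\sigma^p)$; compare [9]. Summing the scalar inequality
$$\xi^{\langle p-1\rangle}\eta-\eta^{\langle p-1\rangle}\xi\le\tfrac12\sigma_p(|\xi|^p+|\eta|^p)$$
gives $s(\ell_p)\le\sigma_p=(L+o(1))|p-2|$. By Theorems 5.5 and 5.9, $\delta_p\le2s(\ell_p)$.

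For the reverse estimate, fix the $\sigma$ that attains $L$. In $\ell_p^2$, let $y$ and $v$ be the unit vectors in the directions $(1,\sigma)$ and $\pm(-\sigma^{1/(p-1)},1)$. Then $[v,y]=0$ and, for the appropriate sign, $[y,v]=-(L+o(1))|p-2|$. The coordinates of $y$ stay away from zero, so
$$\|y+tv\|^2=1+2t[y,v]+(1+o(1))t^2\quad\text{as }(t,p)\to(0,2).$$
Thus $x=y+tv$ is a unit vector for some $t=(2L+o(1))|p-2|$.

For $C=\{0\}$, the half-space $\{z\mid[v,z]\le0\}$ is a $t$-cut at $x$, and it projects $x$ to the unit vector $y$. By (5.11), this forces $t\le\delta_p$. □

## 6 Conclusions

Among reflexive, smooth and strictly convex spaces, the freedom to separate an arbitrarily small ball belongs to Hilbert spaces and planes alone. In dimension at least three, the radius needed for feasibility equals the skewness of the norm up to absolute constants. In finite dimension, under Condition 4.3, no radius guarantees convergence to solutions unless the space is Euclidean or a plane.

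We have not optimized the constant $1/500$. The exact value of $\delta_*(\ell_p^n)$ for fixed $n\ge3$ and $p\neq2$ remains open. Norms that fail to be smooth or strictly convex are not covered here.
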